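# A Short Proof for Approximate Low-Rank Tensor Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning a tensor under trace norm regularization is intractable, but it can be done approximately. Yu, Cheng and Zhang showed that the generalized conditional gradient with an $\alpha$-approximate oracle comes within a factor $1/\alpha$ of the optimum at rate $O(1/t)$. The usual proof of such a guarantee first confines the iterates to a bounded set and then analyzes one step. We remove the first stage. When convexity is applied *before* smoothness, the error of a step no longer involves the current iterate, and the proof reduces to one identity, three inequalities and a telescoping sum. It covers every nonnegative convex loss with Lipschitz gradient and every nonnegative sublinear regularizer, provided the oracle's outputs are bounded. It needs neither bounded sublevel sets nor monotone iterates. Two examples show that the conditions on the regularizer and the oracle, which the original statement leaves implicit, cannot be omitted.

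## 1 Introduction

The trace norm is a natural convex surrogate for the rank of a tensor. From order three on, however, its dual, the spectral norm, is NP-hard to compute [2]. Yu, Cheng and Zhang [1] therefore ran the generalized conditional gradient [GCG, 3, 4] with an oracle that is accurate only up to a factor $\alpha$. Their main theorem, taken up again in [5], says that the objective loses no more than the same factor, up to an $O(1/t)$ term.

Several analyses of such oracles are available. For general smooth losses, the ones we know follow the classical Frank–Wolfe argument [6]: expand the loss around the current iterate, apply the oracle inequality, and finish with the gradient inequality for convex functions. The expansion leaves a remainder proportional to the squared distance from the iterate to the scaled oracle output. On a compact feasible set the diameter bounds this distance, as in the recent streamlined treatment [7].

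However, a penalized problem has no diameter, so the iterates must be controlled separately. Bach [8] caps the line search with an a priori bound, or else assumes strong convexity. The GCG framework of [9] makes boundedness an assumption and gives sufficient conditions for it. The theorem of [1] asks for bounded sublevel sets, and its algorithm forbids the objective to increase.

Our contribution is a proof in which this issue does not arise. We write a trial update as a convex combination of the *comparison point* and a small perturbation of the iterate. The oracle makes the perturbation harmless to first order, and its length is bounded independently of the iterate. Compared with the usual argument, a) no bound on the iterates is proved or assumed; b) the two hypotheses that supply this bound in [1] disappear; and c) convexity is used only through its definition. The constant is explicit.

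The closest precedent we know comes from greedy approximation. For the squared loss, Klusowski and Barron [10, Theorem 1], building on [11, 12], analyze approximate greedy selection without bounding the iterates. They expand the square and discard a nonpositive term. Identity (6) below replaces that computation and works for every smooth convex loss. The remaining ingredients are not ours. Inflating the trial scale by $1/\alpha$ appears in [8–10], a bound that inflates only the penalty appears in [10], and the weights in the final sum are standard.[^1]

[^1]: The proof in [1] is deferred to a long version that we have not seen. Our comparison is with the hypotheses of [1] and with the standard argument described above.

## 2 Sublinear Regularization and Low-Rank Tensor Learning

On a real Hilbert space, consider

$$\min_{\mathbf w}\ f(\mathbf w):=\ell(\mathbf w)+\lambda\kappa(\mathbf w),\qquad \lambda\ge0. \tag{1}$$

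As in [1, Section 2], the loss $\ell$ is convex and *smooth*, meaning that its gradient is $L$-Lipschitz. Integrating the gradient along a segment gives

$$\ell(\mathbf x+\mathbf h)\le\ell(\mathbf x)+\langle\mathbf h,\nabla\ell(\mathbf x)\rangle+\tfrac L2\|\mathbf h\|^2\quad\text{for all }\mathbf x,\mathbf h. \tag{2}$$

The regularizer $\kappa$ takes values in $[0,\infty]$ and is *sublinear*, that is, convex and positively homogeneous with $\kappa(\mathbf 0)=0$. Its unit ball is $\mathsf B_\kappa:=\{\mathbf z:\kappa(\mathbf z)\le1\}$.

In tensor learning the space is $\mathbb R^{I_1\times\cdots\times I_K}$ with the Frobenius norm. The regularizer is the trace norm $\|\cdot\|_{\rm tr}$, which is dual to

$$\|\mathcal A\|_{\rm sp}:=\max\{\langle\mathcal A,\mathbf u_1\circ\cdots\circ\mathbf u_K\rangle:\ \|\mathbf u_k\|_2\le1\text{ for all }k\}.$$

Since $\|\cdot\|_{\rm sp}\le\|\cdot\|_{\mathsf F}$, duality gives $\|\cdot\|_{\mathsf F}\le\|\cdot\|_{\rm tr}$. Thus $\mathsf B_\kappa$ lies in the Frobenius unit ball.

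## 3 Approximate Generalized Conditional Gradient

Fix $\alpha\in(0,1]$. Algorithm 1 is the method of [1] with the requirement $f(\mathbf w_{t+1})\le f(\mathbf w_t)$ deleted, so our analysis covers every run of the original. As there, the minima in the algorithm are assumed to exist.

> **Algorithm 1:** GCG with an $\alpha$-approximate oracle
>
> Start from $\mathbf w_1\in\operatorname{dom}\kappa$. For $t=1,2,\ldots$, with $\mathbf g_t=\nabla\ell(\mathbf w_t)$ and $\eta_t=2/(t+2)$:
>
> 1. Obtain $\mathbf z_t\in\mathsf B_\kappa$ with $\langle\mathbf z_t,\mathbf g_t\rangle\le\alpha\min_{\mathbf z\in\mathsf B_\kappa}\langle\mathbf z,\mathbf g_t\rangle$.
> 2. Let $s_t$ minimize $\ell((1-\eta_t)\mathbf w_t+\eta_ts\mathbf z_t)+\lambda\eta_ts$ over $s\ge0$.
> 3. Set $\tilde{\mathbf w}_{t+1}=(1-\eta_t)\mathbf w_t+\eta_ts_t\mathbf z_t$.
> 4. Take any $\mathbf w_{t+1}$ with $f(\mathbf w_{t+1})\le f(\tilde{\mathbf w}_{t+1})$.

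We call the $\mathbf z_t$ *atoms*. The statement in [1] takes for granted that $\kappa\ge0$ and that the atoms are bounded. Both hold whenever $\mathsf B_\kappa$ is bounded, and Section 4 shows that the statement is false without either one.

**Theorem 1** *Let $\ell$ be convex with $L$-Lipschitz gradient, let $\kappa\ge0$ be sublinear, and suppose $\|\mathbf z_t\|\le R$ for all $t$. Fix any $\mathbf w\in\operatorname{dom}\kappa$ and put*

$$s:=\frac{\kappa(\mathbf w)}{\alpha},\qquad \delta_t:=f(\mathbf w_t)-\ell(\mathbf w)-\lambda s,\qquad C:=\max\Big\{L(Rs+\|\mathbf w\|)^2,\ \frac{\delta_1}{2}\Big\}.$$

*Then $\delta_{t+1}\le4C/(t+2)$ for all $t\ge1$. In particular, if $\ell\ge0$, then*

$$f(\mathbf w_{t+1})-\frac{f(\mathbf w)}{\alpha}\le\frac{4C}{t+2}. \tag{3}$$

*Proof.* Let

$$\mathbf d_t:=s\mathbf z_t-\mathbf w,\qquad\text{so that}\qquad L\|\mathbf d_t\|^2\le C. \tag{4}$$

For $\rho>\kappa(\mathbf w)$ we have $\mathbf w/\rho\in\mathsf B_\kappa$, so step 1 gives $\rho\langle\mathbf z_t,\mathbf g_t\rangle\le\alpha\langle\mathbf w,\mathbf g_t\rangle$. Letting $\rho\downarrow\kappa(\mathbf w)$ yields

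$$\langle\mathbf d_t,\mathbf g_t\rangle\le0. \tag{5}$$

Write $\eta=\eta_t$. Since $\eta/(1-\eta)=2/t$,

$$(1-\eta)\mathbf w_t+\eta s\mathbf z_t=(1-\eta)\big(\mathbf w_t+\tfrac2t\mathbf d_t\big)+\eta\mathbf w. \tag{6}$$

Therefore

$$
\begin{aligned}
f(\mathbf w_{t+1})
&\le\ell\big((1-\eta)\mathbf w_t+\eta s\mathbf z_t\big)+(1-\eta)\lambda\kappa(\mathbf w_t)+\eta\lambda s\\
&\le(1-\eta)\big[\ell(\mathbf w_t+\tfrac2t\mathbf d_t)+\lambda\kappa(\mathbf w_t)\big]+\eta\big[\ell(\mathbf w)+\lambda s\big]\\
&\le(1-\eta)\big[f(\mathbf w_t)+\tfrac{2L}{t^2}\|\mathbf d_t\|^2\big]+\eta\big[\ell(\mathbf w)+\lambda s\big].
\end{aligned}
$$

The first line uses step 4, the sublinearity bound $\kappa(\tilde{\mathbf w}_{t+1})\le(1-\eta)\kappa(\mathbf w_t)+\eta s_t$, and the optimality of $s_t$. The second is convexity of $\ell$ applied to (6). The third is (2) combined with (5).

Subtract $\ell(\mathbf w)+\lambda s$, multiply by $(t+1)(t+2)$, and use $t+1\le2t$:

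$$(t+1)(t+2)\,\delta_{t+1}\le t(t+1)\,\delta_t+4L\|\mathbf d_t\|^2.$$

This telescopes to

$$(t+1)(t+2)\,\delta_{t+1}\le2\delta_1+4L\sum_{k=1}^t\|\mathbf d_k\|^2\le4C(t+1), \tag{7}$$

which is the first claim. If $\ell\ge0$, then $\ell(\mathbf w)+\lambda s\le f(\mathbf w)/\alpha$, and (3) follows. ∎

Inequality (3) is Theorem 1 of [1], the case $f(\mathbf w)=\infty$ being trivial. With $R$ the radius of $\mathsf B_\kappa$, the constant depends only on $f$, $\mathbf w$, $\mathbf w_1$ and $\alpha$, as required there.

The simplification comes from (6). Applying (2) directly to its left side leaves the remainder $\|s\mathbf z_t-\mathbf w_t\|^2$, which calls for a bound on $\mathbf w_t$. Passing through its right side leaves $\|s\mathbf z_t-\mathbf w\|^2$, in which $\mathbf w$ is fixed.

**Approximating the Tensor Spectral Norm** For completeness we derive the tensor guarantee. Let $K\ge3$ and $I_1\le\cdots\le I_K$. The oracle used in [1], and credited there to [13], is the following.

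> **Algorithm 2:** A rank-one atom for a tensor $\mathcal A$
>
> 1. For $k=K-1,\ldots,2$, let $\mathbf u_k$ be a leading left singular vector of the mode-$k$ unfolding of the current tensor, and contract mode $k$ with $\mathbf u_k$.
> 2. Let $(\mathbf u_1,\mathbf u_K)$ be a leading singular pair of the remaining $I_1\times I_K$ matrix. Return $\mathcal Z=\mathbf u_1\circ\cdots\circ\mathbf u_K$.

For $k\le K-1$, let $\sigma_k$ be the singular value associated with $\mathbf u_k$. Then $\sigma_1=\langle\mathcal A,\mathcal Z\rangle$. Also $\sigma_{K-1}\ge\|\mathcal A\|_{\rm sp}$, because a unit rank-one tensor unfolds to a unit rank-one matrix. For $k\le K-2$, the matrix defining $\sigma_k$ has $I_k$ rows and Frobenius norm $\sigma_{k+1}$, so $\sigma_k\ge\sigma_{k+1}/\sqrt{I_k}$. Hence Algorithm 2, applied to $-\mathbf g_t$, implements step 1 of Algorithm 1 with

$$\alpha=\prod_{k=1}^{K-2}I_k^{-1/2}\qquad\text{and}\qquad R=1.$$

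For a comparison tensor $\mathcal W$ we have $\|\mathbf d_k\|\le2\|\mathcal W\|_{\rm tr}/\alpha$. For any smooth convex $\ell\ge0$, the first inequality in (7) then gives

$$f(\mathcal W_{t+1})\le\ell(\mathcal W)+\frac\lambda\alpha\|\mathcal W\|_{\rm tr}+\frac{16L\|\mathcal W\|_{\rm tr}^2}{\alpha^2(t+2)}+\frac{2f(\mathcal W_1)}{(t+1)(t+2)}.$$

Both deleted hypotheses are relevant here. The tensor completion loss has unbounded sublevel sets as soon as one entry is missing, and Theorem 1 applies to it directly. Moreover, the plain update $\mathcal W_{t+1}=\tilde{\mathcal W}_{t+1}$ is always admissible, so no trace norm has to be evaluated to enforce monotonicity.

## 4 Examples

We finally check that the two implicit conditions are already needed in [1]. In both examples $\lambda=\alpha=1$, and $\ell$ is nonnegative, convex and smooth with bounded sublevel sets. The next iterate is always the better of $\mathbf w_t$ and $\tilde{\mathbf w}_{t+1}$, so both are runs of the original algorithm.

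**Unbounded Atoms** On $\mathbb R^2$ take $\kappa(x,y)=|x|$ and $\ell(x,y)=\frac12(x-2)^2+\frac12y^2$. For $x\ge0$,

$$f(x,y)=\tfrac32+\tfrac12(x-1)^2+\tfrac12y^2.$$

Suppose $\mathbf w_t=(\frac12,0)$. Then $\mathbf g_t=(-\frac32,0)$, and $\mathbf z_t=(1,\sqrt{t+1})$ is an exact answer of the oracle. The line search gives

$$\eta_ts_t=\frac{1+\eta_t}{2(t+2)}\le\frac{\eta_t}{2}.$$

The first coordinate of $\tilde{\mathbf w}_{t+1}$ therefore lies in $[0,\frac12]$, so $f(\tilde{\mathbf w}_{t+1})\ge f(\mathbf w_t)$. A run started at $(\frac12,0)$ can thus stay there forever, with $f(\mathbf w_t)-f(1,0)=\frac18$.

The growth rate in this example is the critical one. The first inequality in (7) uses no bound on the atoms, and it gives $\limsup_t\delta_t\le0$ whenever $\|\mathbf z_t\|=o(\sqrt t)$.

**Negative Regularizers** On $\mathbb R$ take $\kappa(w)=w$ and $\ell(w)=1+\frac12w^2$, and start from $w_1=0$. The gradient vanishes, so $z_t=0$ is a valid atom and the run never moves. Yet $f(0)-f(-1)=\frac12$.
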